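# The Optimal Trade-off between Curves, Scores and Bits in Subsampled Functional Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized functional principal component analysis (FPCA) estimates the leading $R$ components of a large dataset from a subsample of $C$ curves. He and Yan (2021) bound the resulting loss in the fraction of variance explained (FVE), and they evaluate the FVE by one more scan of the data. We determine how small this loss can be made in the worst case over datasets. A method may choose its curves with full knowledge of the data, attach $B$ bits to them, scan the data a bounded number of times with $K$ test functions, and apply any estimator. For $R\le C\le B\le RC$ and $K\le C$, the minimax loss is
$$\frac{R}{\sqrt{C\,(R+K+B/R)}}$$
up to constants that depend only on the number of scans. No eigengap is assumed and no logarithm is lost. Consequently, for small $\epsilon$, the smallest sample compression scheme for PCA with loss $\epsilon$ has size $\Theta(\min\{R/\epsilon^2,\ R^{3/2}/\epsilon\})$, counting curves plus bits. The optimal selection of curves is an existence result. A practical version with independent sampling attains $R/\sqrt{CK}$ up to a factor $\sqrt{\log K}$, when $K\ge R$ and $C\gtrsim K\log K$.

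## 1. Introduction

Large collections of spectra, images and other curves are usually summarized by a few functional principal components. When the collection is too large for a full eigendecomposition, the components can be computed from a subsample. This keeps each observation intact, and its guarantees do not depend on the dimension of the function space.

The literature uses a subsample in two ways. The first computes the principal components of the reweighted subsample. This needs $O(R/\epsilon^2)$ curves for additive error $\epsilon$ (Drineas, Kannan and Mahoney, 2006), and the same number for relative error (Cohen et al., 2015). Lin, Mirrokni and Woodruff (2026) obtain the same dependence on $\epsilon$, up to logarithms, for other powers of the distance. The second way uses the subsample only as a basis and returns to the full data to find the best subspace in its span. Then $O(R/\epsilon)$ curves suffice (Frieze, Kannan and Vempala, 2004; Deshpande et al., 2006; Boutsidis, Drineas and Magdon-Ismail, 2014). For relative error, this many are necessary for estimators confined to the span (Deshpande and Vempala, 2006).

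The second way needs fewer curves because it extracts more information from the rest of the data. This work finds the rate at which the two resources can be exchanged. The question comes from the procedure of He and Yan (2021), which uses both.

### 1.1. Review of Randomized FPCA

Let $x_1,\dots,x_N$, not all zero, belong to an infinite dimensional separable Hilbert space $\mathcal H$. Their covariance operator $\widehat\Sigma=N^{-1}\sum_n x_n\otimes x_n$ has eigenvalues $\hat\sigma_1^2\ge\hat\sigma_2^2\ge\cdots$. Let $\widehat P_R$ project onto $R$ leading eigenfunctions. For an orthogonal projection $P$ of rank $R$, define
$$\mathrm{ex}(P)=\operatorname{tr}\{(\widehat P_R-P)\widehat\Sigma\},\qquad \mathrm{loss}(P)=\mathrm{ex}(P)/\operatorname{tr}\widehat\Sigma .$$
The loss is the full sample value $\widehat{\mathrm{FVE}}$ minus the FVE of $P$.

He and Yan draw $C$ curves $\tilde x_c$ independently with probabilities $p_n$ and take the leading eigenfunctions of
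$$\widetilde\Sigma=\frac1C\sum_{c=1}^C\frac{\tilde x_c\otimes\tilde x_c}{N\tilde p_c},\tag{1.1}$$
where $\tilde p_c$ is the probability of the curve drawn. Their functional principal subspace sampling (FunPrinSS) probability is estimated from a pilot subsample. Their Section 3.4 bounds the loss by a quantity whose leading term has order
$$G_R\,(R+\Delta_R)\sqrt{\log(R+\Delta_R)/C}.$$
Here $G_R=\hat\sigma_R^2/(\hat\sigma_R^2-\hat\sigma_{R+1}^2)$ and $\Delta_R=\sum_{r>R}\hat\sigma_r^2/\hat\sigma_{R+1}^2$. To choose $R$, they evaluate the FVE in a further scan that computes $R$ scores of every curve.

### 1.2. Limitation of the Existing Bounds

With $p_n\propto\|x_n\|^2$, the two classical approaches have expected losses at most $2\sqrt{R/C}$ and $R/C$. The second needs $C$ scores per curve, and its answer is described by $RC$ real coefficients. These bounds do not say what a cheaper scan or a shorter description can achieve. They also leave open whether a better choice of curves would make the scan unnecessary.

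A heuristic example suggests the answer. Suppose that $q\ge 2R$ eigenvalues are nearly tied and carry most of the variance. A subsample perturbs them by a relative amount $\sqrt{q/C}$, so it cannot order directions that are closer than this. Each direction carries a fraction $1/q$ of the variance, which gives a loss of about $R/\sqrt{Cq}$.

The subsample does locate the $q$-dimensional eigenspace as a whole. The tie can therefore be broken by $q$ scores per curve, or by about $Rq$ bits naming a subspace of that eigenspace. The worst dataset should have the smallest $q$ for which neither remedy is affordable.

### 1.3. Contributions of This Work

We prove that this heuristic gives the minimax rate. For $K$ scores per curve and $B$ bits, put
$$D=R+K+B/R .$$

1. Theorem 5 gives a scheme with loss $O(R/\sqrt{C\min\{C,D\}})$ on every dataset, when $B\ge C\gtrsim R$. If $1-\widehat{\mathrm{FVE}}\le\rho$, the bound improves by a factor $\rho$, provided that $\log_2\log_2(4/\rho)$ bits per curve are available.
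2. Theorem 6 shows that every scheme with $t$ scans has worst-case loss $\Omega(t^{-9}R/\sqrt{CD})$, when $R\le C\le B\le RC$ and $K\le C$. The scans may include multiplications by $\widehat\Sigma$.
3. Proposition 8 obtains the gain from scanning with independent sampling, including FunPrinSS.
4. Corollary 9 determines the optimal sample compression size of PCA for small $\epsilon$.

To our knowledge, both the intermediate upper bounds and the lower bound for arbitrary estimators are new. The results concern the worst case over spectra, and we do not claim that the dependence on $t$ is sharp.

Several ingredients are borrowed. Oversampling followed by a Rayleigh–Ritz step is standard (Halko, Martinsson and Tropp, 2011). Haas et al. (2026) also refine principal components using a candidate subspace. Our approximation condition is the one used in ridge leverage sampling (Cohen, Musco and Musco, 2017), and we meet it without a logarithm through the theorem of Kyng, Luh and Song (2020).

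The Gaussian conditioning in the lower bound follows work on matrix–vector query complexity (Simchowitz, El Alaoui and Recht, 2018; Braverman et al., 2020). We combine it with an approximate version of the fact that a nilpotent contraction has numerical radius below one (Haagerup and de la Harpe, 1992).

Throughout, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Hilbert–Schmidt norm, and $\preceq$ is the semidefinite order. We write $T=\sum_{r>R}\hat\sigma_r^2$ for the residual variance. The constants $c_0,c_1,\dots$ are positive and absolute.

Section 2 defines the class of schemes and gives two algorithms. Section 3 states the bounds, and Section 4 applies them to sample compression. The longer proofs are in the appendices.

## 2. Subsampling Schemes for FPCA

### 2.1. The Class of Schemes

**Definition 1.** A *$(C,B,K,t)$-scheme* consists of a selector and an estimator.

- The selector sees the whole dataset. It passes on a subsequence of at most $C$ curves and a string of $B$ bits.
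- The estimator knows $N$ and may scan the data at most $t$ times. In a scan it first names up to $K$ functions $\phi$ and receives the score vectors $(\langle x_n,\phi\rangle)_{n\le N}$. It then names up to $K$ vectors $a\in\mathbb R^N$ and receives the functions $\sum_n a_nx_n$.
- The estimator outputs an orthogonal projection $P$ of rank $R$.

Each choice may depend on all earlier answers and on a shared random seed. All maps are measurable, and computation is unrestricted. The minimax loss is
$$\mathcal E_R(C,B,K,t)=\inf_{\text{schemes}}\ \sup_{\text{datasets}}\ \mathbb E\,\mathrm{loss}(P).$$

**Remark 2.** A scan can return $\widehat\Sigma\phi$ for $K$ functions $\phi$. The class therefore contains block power and Krylov iterations started from a subsample, or preconditioned by it.

Weights that cannot be recomputed from the retained curves are charged to $B$. Some such convention is needed, because one exact real number could encode the answer.

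The two-step procedure of He and Yan is a $(2C,O(C),R,1)$-scheme once the total variance is stored at fixed precision. Its bits record that number and how often each curve was drawn in each step.

### 2.2. Oversampled Randomized FPCA

The first algorithm uses the final scan to improve the subspace as well as to assess it.

> **Algorithm 1: Oversampled FPCA.**
> **Input:** a subsampled covariance operator $\widetilde\Sigma$ and an integer $J\ge R$.
> 1. Compute $J$ leading eigenfunctions of $\widetilde\Sigma$. Let $Q$ project onto their span.
> 2. Scan the data for these $J$ scores of every curve, and form the $J\times J$ matrix of $Q\widehat\Sigma Q$.
> 3. Return the projection onto $R$ leading eigenvectors of this matrix.

For curves stored on $L$ grid points, the scan costs $O(NJL)$.

### 2.3. A Coded Correction

The second algorithm replaces the scan by a message. The message describes a rank-$R$ correction to an underestimate of the covariance. Given $\lambda,\eta>0$ and a linear map $F:\mathbb R^R\to\mathcal H$, put
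$$\Omega=\widetilde\Sigma+\lambda I,\qquad \mathcal A(F)=\widetilde\Sigma-\eta\,\Omega+2\eta\,\Omega^{1/2}FF^*\Omega^{1/2}.\tag{2.1}$$

> **Algorithm 2: Coded FPCA.**
> **Input:** the operator $\widetilde\Sigma/\lambda$, the number $\eta$ and an integer $J\ge R$.
> 1. Compute $Q$ as in Algorithm 1. Let $\mathcal B$ be the set of maps $F:\mathbb R^R\to\operatorname{ran}Q$ with $\|F\|\le1$. Put $S=\lambda\Omega^{-1}+(R/J)I$.
> 2. By a fixed rule, choose a maximal set $\mathcal N\subset\mathcal B$ whose distinct elements satisfy $\|S^{-1}(F-F')\|>1$.
> 3. For $F\in\mathcal N$, let $P_F$ project onto $R$ leading eigenfunctions of $\mathcal A(F)$ restricted to $\operatorname{ran}Q$.
> 4. The selector sends the index of the $F\in\mathcal N$ that maximizes $\operatorname{tr}(P_F\widehat\Sigma)$. The estimator returns $P_F$.

Steps 1–3 use only the input, so both parties can carry them out. The operator $S$ makes the codebook finer in directions of larger variance.

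## 3. Theoretical Analysis

### 3.1. Perturbation Bounds without an Eigengap

Write $\widehat\Omega=\widehat\Sigma+\lambda I$. Both algorithms are analyzed under one condition on the subsample.

**Condition 3.** We have $J\ge R$, $\lambda>0$, $\hat\sigma_{J+1}^2\le\lambda$ and $0<\eta\le1/24$. The finite rank operator $\widetilde\Sigma\succeq0$ satisfies
$$-\tfrac\eta2\,\widehat\Omega\ \preceq\ \widetilde\Sigma-\widehat\Sigma\ \preceq\ \tfrac\eta2\,\widehat\Omega .$$

**Proposition 4.** *Under Condition 3 the following hold.*

1. *A leading rank-$R$ projection of $\widetilde\Sigma$ has $\mathrm{ex}\le8\eta(T+R\lambda)$.*
2. *The output of Algorithm 1 has $\mathrm{ex}\le128R\eta\lambda$.*
3. *If also $T\le J\lambda$, then $|\mathcal N|\le2^{6RJ}$ and the output of Algorithm 2 has $\mathrm{ex}\le416R\eta\lambda$.*

Part 1 is the familiar guarantee for a reweighted subsample. Parts 2 and 3 remove its term $\eta T$. Since $\lambda$ can be of order $T/J$ when $J\ge2R$, this gains a factor $J/R$. Algorithm 2 achieves the gain with six bits per coefficient, whatever the accuracy and the condition number.

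### 3.2. Main Results

**Theorem 5 (upper bound).** *Let $C\ge c_0R$, $K\ge0$, $0<\rho\le1$ and $B\ge C\log_2\log_2(4/\rho)$. There is a deterministic $(C,B,K,1)$-scheme, whose scan asks only for scores, such that*
$$\mathrm{loss}(P)\le\frac{c_1\,\rho\,R}{\sqrt{C\min\{C,D\}}}$$
*for every dataset with $1-\widehat{\mathrm{FVE}}\le\rho$.*

The choice $\rho=1$ covers all datasets and requires only $B\ge C$.

**Theorem 6 (lower bound).** *Let $R\le C\le B\le RC$, $0\le K\le C$ and $t\ge1$. There are integers $N$ and $q$ with the following property. If $x_1,\dots,x_N$ are independent standard Gaussian vectors in a fixed $q$-dimensional subspace, then every $(C,B,K,t)$-scheme satisfies*
$$\mathrm{loss}(P)\ge\frac{c_2}{t^{9}}\cdot\frac{R}{\sqrt{CD}}$$
*with probability at least $1/2$.*

The hard dataset can be centered by adjoining the negatives of its curves. A scheme for the enlarged dataset gives one for the original with $2C$ more bits, so only the constant changes.

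**Corollary 7.** *For $R\le C\le B\le RC$, $0\le K\le C$ and fixed $t\ge1$,*
$$\mathcal E_R(C,B,K,t)\asymp\frac{R}{\sqrt{C\,(R+K+B/R)}}.$$

*Proof.* In this range $D\le3C$. For $C\ge c_0R$, the upper bound is Theorem 5 with $\rho=1$. For smaller $C$, the right side is bounded below by a constant and the loss is at most one. The lower bound follows from Theorem 6 by averaging over the dataset. ∎

The budget of He and Yan corresponds to $K=R$ and $B\asymp C$. The minimax loss at this budget is
$$\min\big\{\sqrt{R/C},\ R^{3/2}/C\big\}.\tag{3.1}$$
For $R\le C\le R^2$, no selection rule, estimator or bounded number of power steps within this budget improves the order $\sqrt{R/C}$. For $C\gg R^2$, one bit per curve changes the dependence on the subsample size from $C^{-1/2}$ to $C^{-1}$. In general, one more score per curve is worth as much as $R$ more bits in total.

### 3.3. Independent Sampling and the Choice of $R$

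The selector in Theorem 5 uses the full covariance and an existence theorem. Algorithm 1 needs neither if a logarithm is accepted.

**Proposition 8.** *Let $K\ge1$, $\lambda>0$, $\lambda\ge\hat\sigma_{K+1}^2$, $d\ge1$ and $0<\delta<1$. Suppose that $Np_n\ge\langle x_n,\widehat\Omega^{-1}x_n\rangle/d$ for all $n$, and that $C\ge c_3d\log(16d/\delta)$. Apply Algorithm 1 to (1.1) with $J=K$. With probability at least $1-\delta$, simultaneously for all $R\le K$,*
$$\mathrm{ex}(P)\le c_3\,R\lambda\sqrt{d\log(16d/\delta)/C}.$$

For $p_n\propto\|x_n\|^2$, take $\lambda=\operatorname{tr}\widehat\Sigma/K$ and $d=K$. The loss is then
$$O\Big(R\sqrt{\log(16K/\delta)/(CK)}\Big).$$

Next suppose that $\hat\sigma_K^2>0$. The FunPrinSS probability of rank $K$ is proportional to $\sum_r\langle x_n,\hat\theta_r\rangle^2/\max\{\hat\sigma_r^2,\hat\sigma_K^2\}$, where $\hat\theta_r$ are the eigenfunctions of $\widehat\Sigma$. This score dominates $\langle x_n,\widehat\Omega^{-1}x_n\rangle$ and has mean at most $K+\Delta_K$. If $p_n$ is at least $1/\beta$ times that probability, we may take $\lambda=\hat\sigma_K^2$ and $d=\beta(K+\Delta_K)$. The bound then benefits from eigenvalue decay.

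The same scan gives the exact FVE of all $K$ candidate subspaces. Hence $R$ can be chosen afterwards without resampling.

## 4. Extension: Sample Compression for FPCA

A scheme with $K=0$ is a sample compression scheme (Littlestone and Warmuth, 1986), in the approximate sense of David, Moran and Yehudayoff (2016). Its *size* is $C+B$. The estimator is free, in contrast with data selection for a prescribed learning rule (Hanneke et al., 2025).

**Corollary 9.** *There is an absolute $\epsilon_0>0$ such that, for all $R\ge1$ and $0<\epsilon\le\epsilon_0$, the smallest size of a sample compression scheme with expected loss at most $\epsilon$ on every dataset is*
$$\Theta\big(\min\{R/\epsilon^2,\ R^{3/2}/\epsilon\}\big).$$

*Proof.* By Corollary 7, $\mathcal E_R(C,C,0,1)$ has the order (3.1) for every $C\ge R$. This gives the upper bound. Conversely, a scheme of size $s$ is a $(C,C,0,1)$-scheme with $C=\max\{s,R\}$. At $C=R$ the quantity (3.1) equals one, so a small $\epsilon_0$ forces $s>R$. The lower bound now follows from (3.1) with $C=s$. ∎

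The two classical approaches give sizes of order $R/\epsilon^2$ and $R^2/\epsilon$, even if each real coefficient is counted as one bit. For $\epsilon\le1/R$, Corollary 9 improves the better of these by a factor $\sqrt R$. It also shows that, for small $\epsilon$, the size $R/\epsilon$ suggested by the spanning bound is unattainable.

## Appendix A. Results Quoted from the Literature

**(A1) Rank-one rounding** (Kyng, Luh and Song, 2020). Let $\xi_n$ be finitely many independent, finitely supported real random variables, and let $u_n$ be vectors in a finite dimensional space. There are values $m_n$ in the supports of the $\xi_n$ such that
$$\Big\|\sum_n(m_n-\mathbb E\xi_n)u_nu_n^*\Big\|\le4\Big\|\sum_n\operatorname{Var}(\xi_n)(u_nu_n^*)^2\Big\|^{1/2}.$$

**(A2) Intrinsic Bernstein inequality** (Tropp, 2015, Theorem 7.3.1). Let $Z_c$ be independent centered symmetric matrices with $\|Z_c\|\le b$ and $\sum_c\mathbb EZ_c^2\preceq V$. Put $v=\|V\|$. For $s\ge\sqrt v+b/3$,
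$$\mathbb P\Big(\Big\|\sum_cZ_c\Big\|\ge s\Big)\le\frac{8\operatorname{tr}V}{v}\exp\Big(-\frac{s^2/2}{v+bs/3}\Big).$$

**(A3) Gaussian concentration** (Boucheron, Lugosi and Massart, 2013; Davidson and Szarek, 2001). A 1-Lipschitz function of a standard Gaussian vector has variance at most one. Each of its tails at distance $s$ from the mean has probability at most $e^{-s^2/2}$. The $s$-neighborhood of a set of Gaussian measure at least $1/2$ has measure at least $1-e^{-s^2/2}$. A standard Gaussian $a\times b$ matrix has expected norm at most $\sqrt a+\sqrt b$.

By Jensen's inequality, the last bound persists when a fixed set of entries is replaced by zeros. For such a matrix $W$, apply the neighborhood bound to an operator norm ball. With probability at least $1-e^{-s^2/2}$,
$$W=W_0+W_1,\qquad\|W_0\|\le\sqrt a+\sqrt b+2,\qquad\|W_1\|_F\le s.\tag{A.1}$$

**(A4) Bidiagonal model** (Silverstein, 1985). For $N\ge q$, the singular values of a standard Gaussian $N\times q$ matrix have the same law as those of a $q\times q$ upper bidiagonal matrix. Its entries are independent, with $\alpha_i\sim\chi_{N-i+1}$ on the diagonal and $\beta_i\sim\chi_{q-i}$ above it.

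## Appendix B. Proofs of the Upper Bounds

### B.1. Three Lemmas

Assume Condition 3. We work in a finite dimensional space that contains the data and the ranges of $\widetilde\Sigma$, $Q$ and $\widehat P_R$. The condition implies
$$\tfrac12\widehat\Omega\preceq\Omega\preceq2\widehat\Omega,\qquad-\eta\Omega\preceq\widehat\Sigma-\widetilde\Sigma\preceq\eta\Omega,\qquad\|\Omega(I-Q)\|\le4\lambda.\tag{B.1}$$
The last bound holds because the $(J+1)$-th eigenvalue of $\Omega$ is at most $2(\hat\sigma_{J+1}^2+\lambda)$.

**Lemma 10.** *If $-\zeta\Omega\preceq E\preceq\zeta\Omega$, then every rank-$R$ projection $P$ satisfies*
$$|\operatorname{tr}\{(\widehat P_R-P)E\}|\le2\zeta\{2T+2R\lambda+\mathrm{ex}(P)\}.$$

*Proof.* Let $\bar P$ project onto the sum of the two ranges. Then $\widehat P_R-P=(\bar P-P)-(\bar P-\widehat P_R)$ is a difference of two projections of rank at most $R$. Their traces against $\widehat\Sigma$ are at most $T+\mathrm{ex}(P)$ and $T$, respectively. Now use $\pm E\preceq2\zeta(\widehat\Sigma+\lambda I)$. ∎

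The next lemma applies the Nyström approximation to the shifted sampling error.

**Lemma 11.** *There is a map $F_\star$ with $\|F_\star\|\le1$ such that every rank-$R$ projection $P$ satisfies*
$$\mathrm{ex}(P)\le\operatorname{tr}\{(\widehat P_R-P)\mathcal A(F_\star)\}.$$

*Proof.* By (B.1), we can write
$$\widehat\Sigma=\widetilde\Sigma-\eta\Omega+2\eta\,\Omega^{1/2}W\Omega^{1/2},\qquad0\preceq W\preceq I.$$
Choose an isometry $U$ on $\mathbb R^R$ whose range contains that of $W^{1/2}\Omega^{1/2}\widehat P_R$. Put $F_\star=W^{1/2}U$. Then $F_\star F_\star^*\preceq W$, so $\mathcal A(F_\star)\preceq\widehat\Sigma$. The choice of $U$ gives $\operatorname{tr}\{\widehat P_R\mathcal A(F_\star)\}=\operatorname{tr}(\widehat P_R\widehat\Sigma)$. These two facts prove the claim. ∎

**Lemma 12.** *Let $\|F\|,\|F'\|\le2$, and let $P_F$ be a leading rank-$R$ projection of $\mathcal A(F)$. Then*
$$\operatorname{tr}\{(\widehat P_R-P_F)\mathcal A(F')\}\le32R\eta\,\|\Omega(F-F')\|.$$

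*Proof.* Put $\zeta=16\eta\|\Omega(F-F')\|$. For every $v$,
$$\begin{aligned}|\langle v,\{\mathcal A(F)-\mathcal A(F')\}v\rangle|&=2\eta\,|\langle(F-F')^*\Omega^{1/2}v,\ (F+F')^*\Omega^{1/2}v\rangle|\\&\le\tfrac\zeta2\,\|\Omega^{-1/2}v\|\,\|\Omega^{1/2}v\|.\end{aligned}\tag{B.2}$$

Let $M$ be either $\mathcal A(F)+\lambda I$ or $\mathcal A(F')+\lambda I$. By (2.1), $\Omega/2\preceq M\preceq2\Omega$. Hence $\Omega\preceq2M$ and $\Omega^{-1}\preceq2M^{-1}$. A unit eigenvector $v$ of $M$ with eigenvalue $\nu$ therefore has
$$\|\Omega^{1/2}v\|^2\le2\nu,\qquad\|\Omega^{-1/2}v\|^2\le2/\nu.$$
For such $v$, the bound (B.2) is at most $\zeta$, whatever the value of $\nu$.

Let $P_{F'}$ be a leading rank-$R$ projection of $\mathcal A(F')$. Both $P_F$ and $P_{F'}$ are spanned by such eigenvectors, so
$$\begin{aligned}\operatorname{tr}\{\widehat P_R\mathcal A(F')\}&\le\operatorname{tr}\{P_{F'}\mathcal A(F')\}\le\operatorname{tr}\{P_{F'}\mathcal A(F)\}+R\zeta\\&\le\operatorname{tr}\{P_F\mathcal A(F)\}+R\zeta\le\operatorname{tr}\{P_F\mathcal A(F')\}+2R\zeta.\end{aligned}$$
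This is the stated bound. ∎

### B.2. Proof of Proposition 4

*Part 1.* If $P$ is leading for $\widetilde\Sigma$, then $\mathrm{ex}(P)\le\operatorname{tr}\{(\widehat P_R-P)(\widehat\Sigma-\widetilde\Sigma)\}$. Apply Lemma 10 with $\zeta=\eta$ and rearrange.

*Part 2.* Suppose that $F$ maps into $\operatorname{ran}Q$. Then $\mathcal A(F)$ equals $(1-\eta)\widetilde\Sigma-\eta\lambda I$ plus a positive semidefinite operator supported on $\operatorname{ran}Q$. It commutes with $Q$, and each of its eigenvalues on $\operatorname{ran}Q$ is at least as large as each eigenvalue on the complement. A leading rank-$R$ projection of its restriction to $\operatorname{ran}Q$ is thus also leading for the whole operator.

Take $F=QF_\star$. By (B.1), $\|\Omega(F-F_\star)\|\le4\lambda$. Lemmas 11 and 12 give $\mathrm{ex}(P_F)\le128R\eta\lambda$. Algorithm 1 returns the best rank-$R$ projection inside $\operatorname{ran}Q$, so it does at least as well.

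*Part 3.* We first count the codebook. The operator $S$ preserves $\operatorname{ran}Q$ and has norm at most two. The sets $F+\frac12S\mathcal B$, for $F\in\mathcal N$, are therefore disjoint subsets of $2\mathcal B$. Comparing volumes in dimension $RJ$ gives
$$|\mathcal N|\le4^{RJ}\det(S|_{\operatorname{ran}Q})^{-R}.$$
By (B.1), the $j$-th largest eigenvalue of $S^{-1}$ is at most $\min\{J/R,\ 2(1+\hat\sigma_j^2/\lambda)\}$. Hence
$$\det(S|_{\operatorname{ran}Q})^{-1}\le(J/R)^R\,2^Je^{T/\lambda}\le(2e^2)^J.$$
It follows that $|\mathcal N|\le(8e^2)^{RJ}\le2^{6RJ}$.

By maximality, some $F\in\mathcal N$ has the form $F=QF_\star+SZ$ with $\|Z\|\le1$. Put $F'=F_\star+(R/J)Z$. Then $\|F'\|\le2$ and
$$\|\Omega(F-F')\|=\|\lambda Z-\Omega(I-Q)F_\star\|\le5\lambda.$$
Moreover, $\|F'F'^*-F_\star F_\star^*\|\le3R/J$. Thus $E=\mathcal A(F_\star)-\mathcal A(F')$ satisfies the hypothesis of Lemma 10 with $\zeta=6\eta R/J$. The three lemmas yield
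$$\begin{aligned}\mathrm{ex}(P_F)&\le160R\eta\lambda+\frac{12\eta R}{J}\{2T+2R\lambda+\mathrm{ex}(P_F)\}\\&\le208R\eta\lambda+\tfrac12\mathrm{ex}(P_F).\end{aligned}$$
So $\mathrm{ex}(P_F)\le416R\eta\lambda$, and the codeword chosen by the selector does at least as well. ∎

### B.3. Proof of Theorem 5

Set
$$C_0=\lfloor C/12\rfloor,\qquad J=\min\big\{\lfloor C_0/24^4\rfloor,\ \max\{2R,\ K,\ \lfloor B/(12R)\rfloor\}\big\}.$$
For large enough $c_0$, we have $J\ge2R$, and $J$ is at least a constant multiple of $\min\{C,D\}$. Put
$$\lambda=2\rho\operatorname{tr}\widehat\Sigma/J,\qquad\eta=24\sqrt{J/C_0}\le1/24.$$
The hypothesis on the dataset gives $T\le J\lambda/2$. In particular, $\hat\sigma_{J+1}^2\le T/(J+1-R)\le\lambda$.

*Scores.* Zero curves are omitted from all sums. Let $\ell_n=\langle x_n,\widehat\Omega^{-1}x_n\rangle$. Then
$$N^{-1}\sum_n\ell_n\le R+T/\lambda\le J.$$
Let $k_n$ be the largest integer in $[0,\lceil\log_2(1/\rho)\rceil]$ for which
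$$s_n:=2^{-k_n}\|x_n\|^2/\lambda\ge\ell_n.$$
The value $k_n=0$ always satisfies this inequality. By maximality, $s_n\le2\ell_n+\rho\|x_n\|^2/\lambda$. Hence $N^{-1}\sum_ns_n\le3J$.

*Selection.* Define
$$\mu_n=\frac{C_0s_n}{3JN},\qquad u_n=\frac1{\sqrt{C_0}}\Big(\sqrt{3J/s_n}\ \widehat\Omega^{-1/2}x_n,\ 1\Big)\in\mathcal H\oplus\mathbb R.$$
Then $\|u_n\|^2\le4J/C_0$. The positive semidefinite operator $\sum_n\mu_nu_nu_n^*$ has diagonal blocks
$$\widehat\Omega^{-1/2}\widehat\Sigma\widehat\Omega^{-1/2}\preceq I\qquad\text{and}\qquad\sum_n\mu_n/C_0\le1,$$
so its norm is at most two.

Let $\xi_n\in\{\lfloor\mu_n\rfloor,\lceil\mu_n\rceil\}$ be independent with means $\mu_n$. Then $\operatorname{Var}(\xi_n)\le\mu_n$. By (A1), there are integers $m_n\ge0$ with
$$\Big\|\sum_n(m_n-\mu_n)u_nu_n^*\Big\|\le4\sqrt{8J/C_0}\le\eta/2.$$
The last diagonal entry gives $\sum_nm_n\le2C_0\le C/6$. The first diagonal block shows that Condition 3 holds for
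$$\widetilde\Sigma=\lambda\,\frac{3J}{C_0}\sum_nm_n2^{k_n}\frac{x_n\otimes x_n}{\|x_n\|^2}.$$

*Transmission.* The selector retains the curves with $m_n>0$. It writes their multiplicities in unary and their exponents $k_n$ in binary. Put $h=\log_2\log_2(4/\rho)\ge1$. Each exponent needs at most $2h$ bits, so the total is at most $(C/6)(1+2h)\le B/2$. The estimator can now compute $\widetilde\Sigma/\lambda$.

*Estimation.* There are three cases.

- If $J=2R$, return a leading rank-$R$ projection of $\widetilde\Sigma$. Here $T\le R\lambda$.
- If $2R<J\le K$, run Algorithm 1.
- Otherwise $6RJ\le B/2$. Run Algorithm 2 with the remaining bits.

In each case, Proposition 4 gives
$$\mathrm{ex}(P)\le416R\eta\lambda=416\cdot48\,\frac{\rho R\operatorname{tr}\widehat\Sigma}{\sqrt{C_0J}}.$$
Dividing by $\operatorname{tr}\widehat\Sigma$ proves the theorem. ∎

### B.4. Proof of Proposition 8

Work in the span of the data. Put
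$$y_c=(N\tilde p_c)^{-1/2}\widehat\Omega^{-1/2}\tilde x_c,\qquad M=\mathbb E\,y_cy_c^*=\widehat\Omega^{-1/2}\widehat\Sigma\widehat\Omega^{-1/2}.$$
Then $\|y_c\|^2\le d$, $M\preceq I$ and $\operatorname{tr}M\le d$. The matrices $Z_c=y_cy_c^*-M$ have norm at most $d$. For any unit vector $e$,
$$\sum_c\mathbb EZ_c^2\preceq V:=Cd(M+ee^*).$$
Here $Cd\le\|V\|\le2Cd$ and $\operatorname{tr}V/\|V\|\le2d$.

Let $\eta=2\sqrt{5d\log(16d/\delta)/C}$, which is at most $1/24$ for large $c_3$. The value $s=C\eta/2$ exceeds $\sqrt{2Cd}+d/3$, so (A2) applies. It shows that Condition 3, with $J=K$, fails with probability at most
$$16d\exp\{-C\eta^2/(20d)\}=\delta.$$
This event does not depend on $R$. Part 2 of Proposition 4 completes the proof. ∎

## Appendix C. Proof of the Lower Bound

Put $\tau=t+1$ and $\gamma=1/(32\tau^2)$. We first bound the variance that $t$ scans can find in a Gaussian matrix. The failure probability is small enough for a union bound over everything the selector might send.

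### C.1. The Variance Found by Scanning

**Lemma 13.** *Let $Y$ be a standard Gaussian $M\times q$ matrix with $M\ge q$. Suppose that a deterministic procedure scans its rows $t$ times, as in Definition 1, and returns a $q\times R$ matrix $V$ with orthonormal columns. Put $m=\tau(K+R)$. If $u>0$ and $14\sqrt m+4u\le\gamma\sqrt q$, then with probability at least $1-4e^{-Ru^2/2}$,*
$$\|YV\|_F\le\sqrt R\,\big\{\sqrt M+(1-\gamma)\sqrt q\big\}.$$

*Proof.* **Step 1: decomposition.** Let $k=K+R$. By orthogonalizing and adding queries, we may assume that scan $j$ reveals $Y\Phi_j$ and then $Y^\top U_j$, where each block has $k$ columns. Choose a last block $\Phi_\tau$ so that the columns of $V$ lie in the span of all the $\Phi_j$. We may assume that $[\Phi_1,\dots,\Phi_\tau]$ and $[U_1,\dots,U_t]$ have orthonormal columns.

Let $\Pi_j$ and $\Xi_j$ project onto the spans of the first $j$ blocks of these two matrices, with $\Pi_0=0$ and $\Xi_0=0$. Define
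$$G_j=(I-\Xi_{j-1})Y\Phi_j,\qquad H_j=(I-\Pi_j)Y^\top U_j,$$
$$G=\sum_{j\le\tau}G_j\Phi_j^\top,\qquad H=\sum_{j\le t}U_jH_j^\top.$$
The matrices $Y_j=(I-\Xi_j)Y(I-\Pi_j)$ satisfy $Y_{j-1}=G_j\Phi_j^\top+U_jH_j^\top+Y_j$ for $j\le t$. Also $Y_tV=G_\tau\Phi_\tau^\top V$. Summing gives
$$YV=(G+H)V.$$
The definitions also give, for $0\le j\le t$,
$$\Xi_jG(I-\Pi_j)=0,\qquad(I-\Xi_j)H\Pi_{j+1}=0.\tag{C.1}$$

**Step 2: norm bounds.** Each query block is determined by earlier answers, and orthogonal components of a standard Gaussian matrix are independent. By induction, the unrevealed block of $Y$ remains standard Gaussian given the past. Thus, given the past, $G_j$ has independent $N(0,I-\Xi_{j-1})$ columns and $H_j$ has independent $N(0,I-\Pi_j)$ columns.

Take auxiliary independent standard Gaussian matrices $Z_j$ of size $(j-1)k\times k$. The blocks $G_j+[U_1,\dots,U_{j-1}]Z_j$ are standard Gaussian given the past. They therefore form a standard Gaussian $M\times m$ matrix $\bar G$, and
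$$[G_1,\dots,G_\tau]=\bar G-[U_1,\dots,U_t]Z.$$
Here $Z$ is a block triangular Gaussian matrix with at most $m$ rows and columns. In the same way,
$$[H_1,\dots,H_t]=\bar H-[\Phi_1,\dots,\Phi_t]Z',$$
where $\bar H$ is a standard Gaussian $q\times tk$ matrix and $Z'$ is block triangular Gaussian of size $tk\times tk$.

Apply (A.1) with $s=u\sqrt R$ to each of $\bar G$, $Z$, $\bar H$ and $Z'$. With the probability stated in the lemma, $G=G'+G''$ and $H=H'+H''$, where
$$\|G'\|\le a:=\sqrt M+7\sqrt m,\qquad\|H'\|\le b:=\sqrt q+7\sqrt m,\qquad\|G''\|_F,\ \|H''\|_F\le2u\sqrt R.$$

**Step 3: approximate nilpotence.** The matrix $\Lambda=H'^\top G'/(ab)$ is a contraction. Insert $I=\Xi_j+(I-\Xi_j)$ between its factors and use (C.1):
$$ab\,\Pi_{j+1}\Lambda(I-\Pi_j)=-\Pi_{j+1}\big\{H'^\top\Xi_jG''+H''^\top(I-\Xi_j)G'\big\}(I-\Pi_j).$$
Since $a\ge b$ and $4u\le\gamma b$,
$$\|\Pi_{j+1}\Lambda(I-\Pi_j)\|_F\le4u\sqrt R/b\le\sqrt R/(2\tau).$$
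Put $w=\|\Lambda V-V\|_F$. For $0\le j\le t$, it follows that
$$\|\Pi_{j+1}V\|_F\le w+\|\Pi_{j+1}\Lambda V\|_F\le w+\|\Pi_jV\|_F+\sqrt R/(2\tau).$$
Sum these inequalities. As $\|\Pi_\tau V\|_F=\sqrt R$, we obtain $w\ge\sqrt R/(2\tau)$.

**Step 4: conclusion.** Because $\Lambda$ is a contraction, $2\operatorname{tr}(V^\top\Lambda V)\le2R-w^2$. Therefore
$$\|(G'+H')V\|_F^2\le R(a^2+b^2)+2ab\operatorname{tr}(V^\top\Lambda V)\le R\Big\{(a+b)^2-\frac{ab}{4\tau^2}\Big\}.$$
Using $a\ge b$ again, the square root of the right side is at most $\sqrt R\,(a+b-2\gamma b)$. Adding the contributions of $G''$ and $H''$ gives
$$\|YV\|_F/\sqrt R\le\sqrt M+\sqrt q+14\sqrt m+4u-2\gamma\sqrt q.$$
The hypothesis on $m$ and $u$ completes the proof. ∎

### C.2. The Variance Present in the Data

**Lemma 14.** *Let $X$ be a standard Gaussian $N\times q$ matrix with $N\ge q\ge500R/\gamma^2$. With probability at least $1-e^{-2}$, the sum of the $R$ largest eigenvalues of $X^\top X$ is at least $R\{N+(2-\gamma)\sqrt{Nq}\}$.*

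*Proof.* Write this sum as $f(X)^2$ with $f\ge0$, and let $l=8/\gamma$, which is an integer. The Gram matrix of the bidiagonal model (A4) is tridiagonal. Its diagonal entries are at least $\alpha_i^2$, and its adjacent entries are $\alpha_i\beta_i$.

Split the first $Rl$ coordinates into $R$ intervals of length $l$. Their normalized indicators are orthonormal. By (A3), $\mathbb E\chi_j\ge\sqrt{j-1}$. Each indicator therefore has expected Rayleigh quotient at least
$$\begin{aligned}N-Rl+2\Big(1-\frac1l\Big)\sqrt{(N-Rl)(q-Rl)}&\ge N+2\sqrt{Nq}\Big(1-\frac1l-\frac{3Rl}{2q}\Big)\\&\ge N+(2-\gamma/2)\sqrt{Nq}.\end{aligned}$$
Thus $\mathbb Ef^2\ge z:=R\{N+(2-\gamma/2)\sqrt{Nq}\}$.

The function $f$ is 1-Lipschitz. By (A3), $\mathbb Ef\ge\sqrt z-1$, and $f\ge\sqrt z-3$ with probability at least $1-e^{-2}$. On this event $f^2\ge z-6\sqrt z$. Finally, $z\le3RN$ and $\gamma\sqrt q\ge22$, so $6\sqrt z\le\gamma R\sqrt{Nq}/2$. ∎

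### C.3. Proof of Theorem 6

Let $\kappa$ be a large absolute integer, and set
$$q=\lceil\kappa\tau^5D\rceil,\qquad N=\kappa^2\tau^9C,\qquad u=\kappa^{1/4}\sqrt{\tau D}.$$
We have $D\le3C$, $m=\tau(K+R)\le\tau D$ and $\gamma\sqrt q\ge\sqrt{\kappa\tau D}/32$. For large $\kappa$, the hypotheses of Lemma 14 hold, as do those of Lemma 13 with $M=N-C$. In addition,
$$u+2\le\sqrt q,\qquad4\sqrt{Cq}+5q\le\gamma\sqrt{Nq}/2.\tag{C.2}$$

Identify the subspace containing the data with $\mathbb R^q$, and let $X$ be the data matrix. Condition on the seed of the scheme. Projecting a query onto $\mathbb R^q$ does not change its answer. The compression of the output to $\mathbb R^q$ is dominated by a rank-$R$ projection on $\mathbb R^q$. We may therefore take the output to be $VV^\top$, with $V$ as in Lemma 13.

Fix an index set of size at most $C$ and a string of $B$ bits. Run the estimator on this input, whether or not the selector would have chosen it. Extend the index set to a fixed set of exactly $C$ indices. Let $X_0$ contain these rows, and let $Y$ contain the others.

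Given $X_0$, the estimator is a deterministic scanning procedure for the independent matrix $Y$, so Lemma 13 applies. By (A.1) and (C.2), with probability at least $1-e^{-Ru^2/2}$,
$$\|X_0V\|_F\le\sqrt R\,(\sqrt C+2\sqrt q)$$
for all such $V$ simultaneously. Hence, except with probability $5e^{-Ru^2/2}$,
$$\begin{aligned}\|XV\|_F^2/R&\le\big\{\sqrt{N-C}+(1-\gamma)\sqrt q\big\}^2+(\sqrt C+2\sqrt q)^2\\&\le N+(2-3\gamma/2)\sqrt{Nq}.\end{aligned}\tag{C.3}$$

There are at most $2^B(eN/C)^C$ pairs of an index set and a string. Since $Ru^2\ge\sqrt\kappa\,\tau B$ and $1\le C\le B$, the probability that (C.3) fails for some pair is at most
$$5\,(2e\kappa^2\tau^9)^B\exp(-\sqrt\kappa\,\tau B/2)\le1/8$$
for large $\kappa$. Outside this event, (C.3) holds in particular for the pair that the selector chooses.

By Markov's inequality, $\|X\|_F^2\le8Nq$ with probability at least $7/8$. Combine this with (C.3) and Lemma 14. With probability at least $3/4-e^{-2}>1/2$,
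$$\mathrm{loss}(P)\ge\frac{\gamma R\sqrt{Nq}/2}{8Nq}=\frac{R}{512\,\tau^2\sqrt{Nq}}\ge\frac{c_2R}{t^9\sqrt{CD}}.$$
This proves the theorem. ∎
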